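# Bisimulation Metrics Can Be Computed to High Precision in Truly Subquartic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bisimulation metric between two $n$-state Markov chains is the value of a linear program with $n^4$ variables, and one step of its Bellman recursion consists of $n^2$ dense optimal transport problems. To our knowledge, every existing method whose running time is polylogarithmic in the accuracy takes at least $n^4$ time. We break this barrier. For an absolute constant $\delta>0$, we compute the distances between all pairs of states to accuracy $\varepsilon$ in time $H n^{4-\delta}\,\mathrm{polylog}(nH/\varepsilon)$, where $H$ is the effective horizon. No assumption is made on the transition kernels or on the bounded ground cost. The result follows from a new theorem on static transport: $n$ problems sharing an $n\times n$ cost matrix can be solved to high precision in truly subcubic total time. Our main tool is a regularizer that reduces a transport problem to about $\sqrt t$ flow problems with about $n^2/t$ arcs each. We locate these arcs for all problems at once using the thin matrix products of Alman and Vassilevska Williams. We also show that any subquartic high-precision method yields a subquartic algorithm for minimum-weight 4-clique, and that the exponent is at least 3 under the Strong Exponential Time Hypothesis.

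## 1 Introduction

Bisimulation metrics quantify how differently two stochastic systems behave. They were introduced for formal verification (Desharnais et al., 1999; van Breugel and Worrell, 2001) and are widely used for representation learning in reinforcement learning (Ferns et al., 2004). Their main drawback is the cost of computing them.

Calo et al. (2024) identified these metrics with optimal transport distances between Markov chains. They wrote the distance as a linear program over occupancy couplings, with one variable for every quadruple of states, and solved it with Sinkhorn Value Iteration. They also observed that their method and its competitors all spend order $n^4$ operations per iteration. Almost-linear-time flow algorithms (Chen et al., 2022) make the dependence on the accuracy polylogarithmic, but the factor $n^4$ remains: there are $n^2$ transport problems, and each one reads a cost matrix with $n^2$ entries. Yet the input and the output consist of only $O(n^2)$ numbers.

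In this paper we show that the quartic cost can be avoided while keeping the polylogarithmic dependence on the accuracy (Theorem 3). For a fixed discount factor, the value of the occupancy-coupling program can thus be found to any inverse-polynomial accuracy in polynomially less time than it takes to list its variables.

The transport problems in a Bellman update share their cost matrix. At low accuracy this is easy to exploit, since Sinkhorn iterations for many problems form a matrix product (Cuturi, 2013). At high accuracy that approach fails, because the number of iterations grows polynomially in $1/\varepsilon$. The difficulty is inherent: we prove that the high-precision problem contains minimum-weight 4-clique (Proposition 2), which was conjectured to need quartic time until the work of Alman and Vassilevska Williams (2026).

Their technique saves only a small power of $n$ on each scan of the cost matrix. To benefit from it, we need a transport solver that scans the matrix very few times and does subquadratic work otherwise. Constructing this solver is our main technical contribution.

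**Notations.** We write $\Delta_{\mathcal S}$ for the set of distributions on a finite set $\mathcal S$. For a cost matrix $C$ and marginals $p,q$, we let $\mathrm{OT}_C(p,q)$ be the minimum of $\langle\pi,C\rangle$ over couplings $\pi$ of $p$ and $q$. The notation $\widetilde O$ hides polylogarithmic factors. Algorithms run on a randomized word RAM and read only as many bits of each input number as they need.

## 2 Preliminaries

We consider two Markov chains with finite state spaces $\mathcal X,\mathcal Y$ and transition kernels $P_{\mathcal X},P_{\mathcal Y}$. By adding isolated states, we may assume $|\mathcal X|=|\mathcal Y|=n$. We fix a discount factor $\gamma\in(0,1)$ and set $H=1/(1-\gamma)$.

### 2.1 Optimal transport between Markov chains

Let $c:\mathcal X\times\mathcal Y\to[0,1]$ be a ground cost. The transport distance $V^*(x,y)$ is the least expected value of $\sum_{k\ge0}\gamma^kc(X_k,Y_k)$ over bicausal couplings of the chains started at $x$ and $y$. By Moulos (2021), $V^*$ is the unique fixed point of the operator

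$$
(\mathcal TV)(x,y)=c(x,y)+\gamma\,\mathrm{OT}_V\big(P_{\mathcal X}(\cdot|x),P_{\mathcal Y}(\cdot|y)\big). \tag{1}
$$

This operator is a $\gamma$-contraction in the supremum norm, and $0\le V^*\le H$.

### 2.2 Bisimulation metrics

Suppose that the states carry labels $r\in[0,1]$. The bisimulation metric is the fixed point of (1) for the cost $c(x,y)=(1-\gamma)|r(x)-r(y)|$ (see Calo et al., 2024, Section 2.2). Our algorithm handles every ground cost, and our lower bounds already hold for this special case.

## 3 Optimal transport as a short sequence of sparse problems

This section concerns a single static problem. It has disjoint sets $A$ of $n$ rows and $B$ of $n$ columns, a cost matrix $C\in[0,1]^{A\times B}$, marginals $p\in\Delta_A$ and $q\in\Delta_B$, and a target accuracy $\varepsilon\in(0,1/2]$.

Let $c_1$ be a sufficiently large absolute constant, and let $t$ be the largest power of 4 with $t^{c_1}\le n$. The exponents in expressions $t^{O(1)}$ below do not depend on $c_1$. We set

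$$
\lambda=\lceil20\log_2(n/\varepsilon)\rceil,\qquad \xi=2^{-\lambda},\qquad \eta=\frac1{160\,t},\qquad \theta=\frac1{50\lambda^2}.
$$

We assume that $n$ is large and that $\lambda\le t$; the other case is easy and is treated in Appendix C.2. We round the entries of $C$ up to positive multiples of $\xi$, which changes the optimum by at most $\xi$.

For potentials $u\in\mathbb R^{A\cup B}$, define the slacks, the dual objective and the feasible set by

$$
s_{ab}(u)=C_{ab}-u_a+u_b,\qquad f(u)=\sum_ap_au_a-\sum_bq_bu_b,\qquad \mathcal K=\{u\in[0,1]^{A\cup B}:s(u)\ge0\}.
$$

By duality, $f^*:=\max_{\mathcal K}f=\mathrm{OT}_C(p,q)$. The box constraint loses nothing, since mutually conjugate optimal potentials with $\min_bu_b=0$ satisfy it. All slacks lie in $[0,2]$ on $\mathcal K$.

A *scale* is a number $\rho\in\{\xi,2\xi,4\xi,\dots,2\}$. Our regularizer measures, for each row and each scale, the logarithm of the number of nearly tight constraints:

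$$
\kappa_\rho(s)=\Big(1+\frac s{4\lambda\rho}\Big)^{-\lambda},\qquad Z_{a\rho}(u)=\frac1t+\frac1n\sum_b\kappa_\rho(s_{ab}(u)),\qquad \Phi(u)=\frac1n\sum_{a,\rho}\ln\big(tZ_{a\rho}(u)\big).
$$

Sums of log-convex functions are log-convex, so $\Phi$ is convex on $\mathcal K$. It is also bounded: $0\le\Phi\le(\lambda+2)\ln(1+t)\le\lambda^2$. For $\tau>0$, the regularized objective and its excess are

$$
F_\tau(u)=\Phi(u)+\tau(f^*-f(u)),\qquad E_\tau(u)=F_\tau(u)-\min_{\mathcal K}F_\tau .
$$

At a current point $u\in\mathcal K$, we replace $F_\tau$ by a surrogate that is separable in the slacks:

$$
G(z)=\frac1{n^2}\sum_{a,b,\rho}\frac{\kappa_\rho(s_{ab}(z))-\kappa_\rho(s_{ab}(u))}{Z_{a\rho}(u)}-\tau\big(f(z)-f(u)\big).
$$

**Lemma 1.** *For every $z\in\mathcal K$,*

$$
F_\tau(z)-F_\tau(u)\le G(z)\qquad\text{and}\qquad G\big(u+\theta(z-u)\big)\le\theta\big(F_\tau(z)-F_\tau(u)\big).
$$

We next replace $\mathcal K$ by a subset with a short description. Suppose that all slacks at $u$ are at least $\xi$. The *own scale* of a pair $(a,b)$ is the scale with $\rho\le s_{ab}(u)<2\rho$.

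For each scale $\rho$, put $R=4\lambda\rho$. Call a pair *close* if $s_{ab}(u)\le4\rho$, and define the weights $w_{ab}=\kappa_\rho(s_{ab}(u))\,\mathbb I\{s_{ab}(u)\le R\}$. Close pairs have $w_{ab}\ge1/e$. A *row sample* contains each row independently with probability $t/n$. At each scale we make the following independent random choices.

1. **Hubs.** For $j=1,\dots,t-1$, draw a uniform column $b_j$ and a uniform $\omega_j\in(0,1]$. The *hub* $h(a)$ of row $a$ is the least $j$ with $\omega_j\le w_{ab_j}$. If there is none, set $h(a)=0$.
2. **Connectors.** For $M=1,2,4,\dots,t/2$, let $A_M=\{a:M\le h(a)<2M\}$. Build a bipartite graph $\Gamma_M$ between the hubs $M,\dots,2M-1$ and $M$ *connectors*. Connector $i$ draws a uniform column $b'_i$ and a row sample $S_i$. It is joined to $h(a)$ for every $a\in S_i\cap A_M$ that is close to $b'_i$.
3. **Covering.** Draw one more row sample $S$. A hub $j\in[M,2M)$ *covers* column $b$ if some $a'\in S\cap A_M$ is close to $b$ and $h(a')$ is within distance $\lambda$ of $j$ in $\Gamma_M$. Hub 0 covers nothing.

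A pair $(a,b)$ is *exposed* at scale $\rho$ if it is close and $h(a)$ does not cover $b$. The *trust region* $\mathcal R$ is the set of $z\in[0,1]^{A\cup B}$ satisfying

$$
s_{ab}(z)\ge0\quad\text{if }(a,b)\text{ is exposed at its own scale}, \tag{2}
$$

$$
(z_a-u_a)-(z_b-u_b)\le\rho\quad\text{if }h(a)\text{ covers }b\text{ at scale }\rho. \tag{3}
$$

The constraints (3) for one hub and one scale can be written as $2n$ or fewer inequalities $z_a-u_a\le v\le z_b-u_b+\rho$, with one auxiliary variable $v$. The size of $\mathcal R$ is therefore governed by the number of exposed pairs.

**Theorem 1.** *The trust region has the following properties.*

*(a) It always satisfies $u\in\mathcal R\subseteq\mathcal K$.*

*(b) The expected number of exposed pairs, summed over all scales, is $O(\lambda^2n^2/t)$.*

*(c) If $E_\tau(u)>\eta$, then $\min_{\mathcal R}G\le-\theta\eta$ with probability at least $3/4$.*

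Lemma 1 and Theorem 1 are proved in Appendix B. Up to logarithmic factors, a problem of size $n^2/t$ removes excess $1/t$. Removing constant excess this way would take $t$ rounds and save nothing. The saving comes from increasing $\tau$ gradually, which keeps the total excess to be removed near $1/\sqrt t$.

## 4 Batched Value Iteration

Our method is value iteration for (1). Each Bellman update is split into $n$ batches of $n$ transport problems, and the problems in a batch are solved side by side.

### 4.1 Formal definition: path following with sparse trust regions

The surrogate $G$ has $n^2$ terms, so we first approximate it by sampling. The next lemma is proved in Appendix D.1.

**Lemma 2.** *In time $nt^{O(1)}$ one can draw a function $\widehat G$ such that, with probability at least $1-\xi$, we have $|\widehat G-G|\le\theta\eta/8$ everywhere on $\mathcal K$. The function $\widehat G$ is an affine function plus $nt^{O(1)}$ terms $\mu\max\{0,z_a-z_b-g\}$ with $\mu\ge0$. All its coefficients are multiples of $\xi^2$ with $O(\lambda)$ bits.*

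Let $\sigma=t^{-1/2}$ and $\tau_i=\frac\eta2(1+\sigma)^i$. Let $I=O(\lambda\sqrt t)$ be the first index with $\tau_I\ge4\lambda^2/\varepsilon$.

> **Algorithm 1: Sparse path following**
>
> **Input:** $C,p,q,\varepsilon$.
>
> **Initialize:** $u_a\leftarrow0$ for $a\in A$ and $u_b\leftarrow1$ for $b\in B$.
>
> **For** $i=1,\dots,I$, set $\tau=\tau_i$ and repeat the following *round* until $\lambda$ consecutive rounds are rejected:
>
> 1. Draw $\mathcal R$ and $\widehat G$ at $u$, using fresh randomness.
> 2. Compute a minimizer $z$ of $\widehat G$ over $\mathcal R$ whose entries are multiples of $\xi^2$.
> 3. If $\widehat G(z)\le-\frac34\theta\eta$, *accept* and set $u_a\leftarrow\max\{0,z_a-\xi\}$ and $u_b\leftarrow z_b$. Otherwise *reject*.
>
> **Output:** $f(u)$.

Since $z\in\mathcal K$ and $C\ge\xi$, the update keeps $u$ in $\mathcal K$ with all slacks at least $\xi$.

### 4.2 Implementation

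The hubs, connectors and covered sets take expected time $nt^{O(1)}$ per round.

Step 2 is the dual of a minimum-cost flow problem (see Ahuja et al., 2003). After adding a ground node of potential zero, each inequality becomes an uncapacitated arc, and each term $\mu\max\{0,z_a-z_b-g\}$ becomes an arc of capacity $\mu$ and cost $g$. A minimum-cost flow problem with $m$ arcs and $O(\lambda)$-bit integer data is solvable in time $m^{1+o(1)}\lambda^{O(1)}$ (Chen et al., 2022). Optimal potentials are shortest-path distances in the residual graph. They are multiples of $\xi^2$ and can be found within the same time (Bernstein et al., 2022). They also certify optimality, so we treat this step as exact and its time bound as an expectation.

It remains to find the pairs in (2) without inspecting all $n^2$ pairs. This is the only step that uses the shared cost matrix.

**Proposition 1.** *Consider one round in each of $n$ runs of Algorithm 1 with the same matrix $C$. The pairs in (2) can be listed for all runs in total expected time $n^3t^{-3/4}\lambda^{O(1)}$.*

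The proof is in Appendix D.3.

### 4.3 Convergence guarantees

**Theorem 2.** *There is an absolute constant $\delta>0$ with the following property. Given $C\in[0,1]^{n\times n}$, marginals $(p_k,q_k)_{k=1}^n$ and $\varepsilon\in(0,1/2]$, all values $\mathrm{OT}_C(p_k,q_k)$ can be computed to additive error $\varepsilon$ in expected time $n^{3-\delta}\,\mathrm{polylog}(n/\varepsilon)$. The failure probability is at most $(\varepsilon/n)^{10}$.*

If the costs and marginals have a polynomially bounded common denominator, rounding gives the exact values. Our main result follows by applying Theorem 2 to every Bellman update.

**Theorem 3.** *For any two $n$-state Markov chains, any ground cost in $[0,1]$, any $\gamma\in(0,1)$ and any $\varepsilon\in(0,1/2]$, Batched Value Iteration returns $V$ with $\|V-V^*\|_\infty\le\varepsilon$ with probability at least $1-1/n$. Its expected running time is*

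$$
H\,n^{4-\delta}\,\mathrm{polylog}(nH/\varepsilon).
$$

Both theorems are proved in Appendix C.

## 5 Lower bounds

The 3-Orthogonal-Vectors problem asks whether three sets of $n$ vectors in $\{0,1\}^d$ contain vectors, one from each set, whose coordinatewise product is zero.

**Proposition 2.** *Fix a rational $\gamma\in(0,1)$ and an exponent $\nu\ge2$. Suppose that, for every constant $k$, the bisimulation metric between two labeled $n$-state chains can be computed at all state pairs to accuracy $n^{-k}$ in time $\widetilde O(n^\nu)$. Then minimum-weight 4-clique with polynomially bounded integer weights is solvable in time $\widetilde O(n^\nu)$, and 3-Orthogonal-Vectors is solvable in time $\widetilde O((nd)^\nu)$.*

The proof is in Appendix D.4. By the reduction of Williams (2005), the Strong Exponential Time Hypothesis forces $\nu\ge3$. Under that hypothesis, the high-precision exponent therefore lies in $[3,4-\delta]$. Any subquartic method would also detect 4-cliques in truly subquartic time, which is currently possible only through algebraic matrix multiplication.

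## 6 Discussion

**Other distances.** Theorem 2 applies to any recursion whose transport problems share a cost matrix. Examples are finite-horizon bicausal distances between Markov chains and the metric of Ferns et al. (2004) for Markov decision processes. The latter needs $n$ batches per action in each update.

**Limitations of the theory.** The result is asymptotic and does not give a practical method. With our unoptimized constants, $\delta$ is of the order of $10^{-80}$. The algorithm returns distances and dual potentials; an optimal coupling at a given state pair requires one further static solve. The dependence on $H$ is linear, so the undiscounted case is not covered.

**Improving the exponent.** Almost all of the loss in $\delta$ comes from Lemma 6, which needs extremely thin matrices. The reduction to sparse problems uses no algebraic techniques. Any procedure that lists the exposed pairs polynomially faster than $n^2/\sqrt t$ per problem can replace Proposition 1. Whether the exponent 3 is attainable remains open.

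## A Extended discussion of related work

### A.1 Bisimulation

Chen et al. (2012) showed that bisimilarity distances of Markov chains can be computed exactly in polynomial time. Suilen and Pérez (2026) obtained this for discounted Markov decision processes. These results allow discount factors very close to one, but do not give subquartic bounds. The methods of O'Connor et al. (2022), Brugère et al. (2024) and Calo et al. (2024, 2025) are approximate and take order $n^4$ time per iteration on dense chains. For fixed $\gamma$, the best previous high-precision bound we know is $n^{4+o(1)}\mathrm{polylog}(1/\varepsilon)$, obtained from value iteration and Chen et al. (2022).

### A.2 Optimal transport

Solving a dense linear program through sparse subproblems is the idea behind the algorithm of Clarkson (1995), and Schmitzer (2016) uses it for geometric transport. Assadi et al. (2022) study matching with few passes over the input. The square-root saving from path following goes back to Renegar (1988). Our regularizer is inspired by the weighted barriers of Lee and Sidford (2014) and by their use with sampling in van den Brand et al. (2020). Unlike those barriers, it is bounded and leaves feasibility to an exact flow solver.

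The proof of Lemma 4 combines a sampling argument in the style of Karger et al. (1995) with the girth argument for greedy spanners (Althöfer et al., 1993). Lemma 6 is the thin-product algorithm of Alman and Vassilevska Williams (2026), which builds on Schönhage (1981) and Coppersmith (1982). We claim no novelty for it, and include a proof because we need a particular range of parameters. The hashing in Appendix D.3 follows standard reductions for exact triangles, such as that of Vassilevska Williams and Xu (2020).

## B The proof of Theorem 1

We first prove two properties of the regularizer. We then bound the number of exposed pairs, and finally show that the trust region contains a good step.

### B.1 General tools

**Proof of Lemma 1.** The first inequality follows by applying $\ln x\le x-1$ to each ratio $Z_{a\rho}(z)/Z_{a\rho}(u)$.

For the second, we claim that

$$
(1+\theta\zeta)^{-\lambda}-1\le-\theta\lambda\ln(1+\zeta)\qquad\text{whenever }0<1+\zeta\le e^\lambda. \tag{4}
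$$

By Bernoulli's inequality, the left side is at most $-\theta\lambda\zeta/(1+\theta\lambda\zeta)$. So it suffices to show $\ln(1+\zeta)\le\zeta/(1+\theta\lambda\zeta)$. For $\zeta\le0$, this follows from $\ln(1+\zeta)\le\zeta/(1+\zeta/2)$ and $\theta\lambda\le1/2$. For $\zeta>0$, put $v=\ln(1+\zeta)\le\lambda$. Then

$$
\frac1v-\frac1\zeta\ge\frac1v-\frac1{v+v^2/2}=\frac1{2+v}\ge\theta\lambda,
$$

which is the required inequality.

Now fix $a$ and $\rho$, and set

$$
\mu_b=\frac{\kappa_\rho(s_{ab}(u))}{nZ_{a\rho}(u)},\qquad 1+\zeta_b=\frac{R+s_{ab}(z)}{R+s_{ab}(u)}\in(0,e^\lambda].
$$

Add an index 0 with $\mu_0=1/(tZ_{a\rho}(u))$ and $\zeta_0=0$, so that $\mu$ is a distribution. By (4) and Jensen's inequality,

$$
\sum_b\mu_b\big((1+\theta\zeta_b)^{-\lambda}-1\big)\le\theta\sum_b\mu_b\ln\big((1+\zeta_b)^{-\lambda}\big)\le\theta\ln\frac{Z_{a\rho}(z)}{Z_{a\rho}(u)}.
$$

Summing over $a,\rho$ and dividing by $n$ bounds the first term of $G(u+\theta(z-u))$ by $\theta(\Phi(z)-\Phi(u))$. Since $f$ is linear, the claim follows. ∎

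Let $u'\in\mathcal K$. Call a pair *torn* at scale $\rho$ if $s_{ab}(u)\le R$ and $s_{ab}(u')>3R$. Define

$$
\beta_{a\rho}=\frac1n\sum_{b:\,(a,b)\text{ torn}}w_{ab}.
$$

**Lemma 3.** *With $\bar u=(u+u')/2$,*

$$
\frac1n\sum_{a,\rho}\frac{\beta_{a\rho}}{Z_{a\rho}(u)}\le2\big(\Phi(u)+\Phi(u')-2\Phi(\bar u)\big).
$$

*Proof.* Let $\kappa,\kappa',\bar\kappa$ be the values of $\kappa_\rho(s_{ab}(\cdot))$ at $u,u',\bar u$. The inequality of arithmetic and geometric means gives $\bar\kappa^2\le\kappa\kappa'$. For a torn pair, $R+s_{ab}(u')\ge2(R+s_{ab}(u))$, so the bound improves to $\bar\kappa^2\le(8/9)^\lambda\kappa\kappa'\le\kappa\kappa'/2$. The Cauchy–Schwarz inequality now gives

$$
Z_{a\rho}(\bar u)^2\le\big(Z_{a\rho}(u)-\beta_{a\rho}/2\big)\,Z_{a\rho}(u').
$$

Take logarithms, use $-\ln(1-x)\ge x$, and sum over $a$ and $\rho$. ∎

### B.2 Exposed pairs

Fix a scale and let $\alpha_a=\frac1n\sum_bw_{ab}$. Row $a$ is close to at most $en\alpha_a$ columns, and each trial in the choice of its hub succeeds with probability $\alpha_a$.

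**Lemma 4.** *The expected number of exposed pairs at one scale is at most $(e+4\log_2t)\,n^2/t$.*

*Proof.* Rows with $h(a)=0$ contribute at most $\sum_aen\alpha_a(1-\alpha_a)^{t-1}\le en^2/t$ in expectation.

Now condition on the hubs and fix $M$. Let $\Gamma^i$ be the part of $\Gamma_M$ formed by the hubs and the first $i$ connectors. Let $T_i$ be the set of rows in $S_i\cap A_M$ that are close to $b'_i$. Call $a\in T_i$ *lonely* if no other $a'\in T_i$ has $h(a')$ within distance $\lambda$ of $h(a)$ in $\Gamma^{i-1}$. Let $L_i$ be the number of lonely rows in $T_i$.

Lonely rows of $T_i$ have distinct hubs. Joining each connector only to the hubs of its lonely rows therefore gives a subgraph with $\sum_iL_i$ edges on $2M\le t$ vertices. This subgraph has no cycle of length at most $\lambda$. Indeed, the last connector on such a cycle would have two neighbors that were already within distance $\lambda$.

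A graph with $2M$ vertices and at least $4M$ edges has a subgraph of minimum degree at least 3, and hence a cycle of length at most $2\log_2t\le\lambda$. Thus $\sum_{i\le M}L_i\le4M$.

Define $L_{M+1}$ in the same way, using $\Gamma^M$, a fresh uniform column and the row sample $S$. Distances only decrease as connectors are added, so $\mathbb E[L_i]$ is nonincreasing in $i$. Hence $\mathbb E[L_{M+1}]\le4$.

Consider a close pair $(a,b)$ with $a\in A_M$. It is counted by $L_{M+1}$ when three independent events occur: the fresh column is $b$, row $a$ belongs to $S$, and no row of $S\setminus\{a\}$ makes $h(a)$ cover $b$. The last event holds whenever $(a,b)$ is exposed. Therefore

$$
4\ge\mathbb E[L_{M+1}]\ge\frac1n\cdot\frac tn\cdot\mathbb E\big[\#\{\text{exposed }(a,b):a\in A_M\}\big].
$$

Summing over the $\log_2t$ values of $M$ completes the proof. ∎

### B.3 Covered pairs

**Lemma 5.** *Fix $u'\in\mathcal K$ with $\frac1n\sum_{a,\rho}\beta_{a\rho}/Z_{a\rho}(u)\le2\eta$. Then $u+\theta(u'-u)\in\mathcal R$ with probability at least $3/4$.*

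*Proof.* We call the random choices *successful* if, at every scale, none of the following pairs is torn:

1. $(a,b'_i)$, where $a\in S_i\cap A_M$ is close to $b'_i$ for a connector $i$ of $\Gamma_M$;
2. $(a,b_{h(a)})$, for the same rows $a$;
3. $(a,b_{h(a)})$, where $a\in S$ and $h(a)\ne0$.

Fix a scale and a row with $\alpha_a>0$; other rows have no hub. Drop the indices from $\alpha_a$, $\beta_{a\rho}$ and $Z_{a\rho}(u)$. Pairs with slack above $R$ have $\kappa_\rho\le2^{-\lambda}\le1/t$, so $Z\le2/t+\alpha$. Consequently $m:=\min\{t,1/\alpha\}\le3/Z$.

We have $\mathbb E[h(a)]\le m$ and $\mathbb P[h(a)\ne0]\le m\alpha$. Given $h(a)=j\ne0$, the column $b_j$ has distribution proportional to $w_{a\cdot}$, so $(a,b_j)$ is torn with probability $\beta/\alpha$. Also, the graph containing hub $j$ has at most $j$ connectors. The expected numbers of failures of the three kinds caused by row $a$ are therefore at most

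$$
m\cdot\frac tn\cdot e\beta,\qquad m\cdot\frac tn\cdot e\alpha\cdot\frac\beta\alpha,\qquad \frac tn\cdot m\alpha\cdot\frac\beta\alpha .
$$

Their sum is at most $20(t/n)\beta/Z$. Summing over rows and scales bounds the failure probability by $40t\eta=1/4$.

Assume success and write $d=u'-u$, so that $d_a-d_b=s_{ab}(u)-s_{ab}(u')$. Every pair with $s_{ab}(u)\le R$ satisfies $d_a-d_b\le R$. If the pair is not torn, it also satisfies $|d_a-d_b|\le3R$. Each edge of $\Gamma_M$ corresponds to two such untorn pairs with a common row. The values of $d$ at its two columns thus differ by at most $6R$.

Suppose that $h(a)$ covers $b$ through $a'\in S$. Then

$$
d_a\le d_{b_{h(a)}}+R\le d_{b_{h(a')}}+(6\lambda+1)R\le d_{a'}+(6\lambda+4)R\le d_b+(6\lambda+5)R.
$$

Since $\theta(6\lambda+5)R\le\rho$, the point $u+\theta d$ satisfies (3). It lies in $\mathcal K$ by convexity, so it also satisfies (2) and the box constraints. ∎

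### B.4 The proof of Theorem 1

Clearly $u\in\mathcal R$. Let $z\in\mathcal R$, and let $(a,b)$ have own scale $\rho$. This pair is close at scale $\rho$. Either it is exposed and (2) applies, or $h(a)$ covers $b$ and (3) gives $s_{ab}(z)\ge s_{ab}(u)-\rho\ge0$. This proves (a). Part (b) is Lemma 4 summed over the $\lambda+2$ scales.

For (c), consider the segment from $u$ to a minimizer of $F_\tau$. By convexity, $F_\tau$ is nonincreasing along it. Choose $u'$ on the segment with $F_\tau(u')=F_\tau(u)-\eta$. This point does not depend on the random choices. Since $f$ is linear and $F_\tau(\bar u)\ge F_\tau(u')$,

$$
\Phi(u)+\Phi(u')-2\Phi(\bar u)=F_\tau(u)+F_\tau(u')-2F_\tau(\bar u)\le\eta.
$$

By Lemmas 3 and 5, the point $u+\theta(u'-u)$ lies in $\mathcal R$ with probability at least $3/4$. By Lemma 1, the value of $G$ there is at most $-\theta\eta$. ∎

## C The proofs of Theorems 2 and 3

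### C.1 Counting the rounds

Call a run of Algorithm 1 *regular* as long as every $\widehat G$ has the accuracy in Lemma 2 and every stage $i$ ends at a point $u^i$ with $E_{\tau_i}(u^i)\le\eta$. The initial point $u^0$ maximizes every slack, so it minimizes $\Phi$. It therefore satisfies $E_{\tau_0}(u^0)\le2\tau_0=\eta$.

In a regular run, an accepted round has $F_\tau(z)\le F_\tau(u)-\frac58\theta\eta$ by Lemma 1. Lowering the row potentials does not increase $\Phi$, and it raises the other term of $F_\tau$ by at most $\tau_I\xi\le\theta\eta/8$. Each accepted round thus lowers the excess by at least $\theta\eta/2$.

We now bound the excess created by increasing $\tau$. Let $\psi_i=\min_{\mathcal K}F_{\tau_i}$ and $g_i=\psi_i-\psi_{i-1}$. The sequence $\psi_i$ is nondecreasing and lies in $[0,\lambda^2]$. Since $\Phi\ge0$, we also have $\psi_0\le(1+\sigma)\psi_{-1}$, so $g_0\le\sigma\lambda^2$.

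The function $F_\tau$ is affine in $\tau$, and $\tau_{i+1}+(1+\sigma)\tau_{i-1}=(2+\sigma)\tau_i$. Hence, at every point of $\mathcal K$,

$$
E_{\tau_{i+1}}+(1+\sigma)E_{\tau_{i-1}}=(2+\sigma)E_{\tau_i}+(1+\sigma)g_i-g_{i+1}.
$$

Evaluate this identity at $u^i$, drop the nonnegative second term, and sum. The result is

$$
\sum_{i=0}^{I-1}E_{\tau_{i+1}}(u^i)\le3\eta I+\sigma\sum_{i=0}^{I-1}g_i+g_0\le3\eta I+2\sigma\lambda^2,
$$

and the same bound holds for every initial part of the sum. The number of accepted rounds is therefore at most

$$
\frac2{\theta\eta}\big(3\eta I+2\sigma\lambda^2\big)=O(\lambda^4\sqrt t).
$$

At most $\lambda$ rejections follow each acceptance and each start of a stage. A regular run thus has $O(\lambda^5\sqrt t)\le n$ rounds, and we stop any run that exceeds this bound.

At the end of a regular run, $\tau_I(f^*-f(u^I))\le\lambda^2+\eta$. Hence $0\le f^*-f(u^I)\le\varepsilon/2$.

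### C.2 The proof of Theorem 2

If $E_\tau(u)>\eta$, then Theorem 1 and Lemma 2 show that a round is accepted with probability at least $3/4-\xi\ge1/2$. The probability of ending a stage at a given such point is at most $2^{-\lambda}=\xi$. A union bound over the runs and their rounds shows that all $n$ runs are regular, except with probability at most $2n^2\xi\le(\varepsilon/n)^{10}$. The outputs are then accurate to $\varepsilon$, including the rounding of $C$.

Execute the runs in lockstep. By Theorem 1(b) and Section 4.2, sampling and flow computations take expected time

$$
n\cdot\big(n^2/t+nt^{O(1)}\big)\,n^{o(1)}\lambda^{O(1)}
$$

per round. For large $c_1$, this is dominated by the bound of Proposition 1. Multiplying by the number of rounds gives total time $n^3t^{-1/4}\lambda^{O(1)}$.

If instead $\lambda>t$, solve each problem directly as a minimum-cost flow problem with data rounded to $O(\lambda)$ bits. This takes time $n^{3+o(1)}\lambda^{O(1)}$, which obeys the same bound after multiplication by $\lambda/t>1$. The theorem follows with $\delta=1/(4c_1)$. ∎

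### C.3 The proof of Theorem 3

Start from $V_0=0$ and perform $K=\lceil H\ln(2H/\varepsilon)\rceil$ updates. In update $k$, apply Theorem 2 once for each $x\in\mathcal X$, with cost matrix $V_k/H$ and accuracy $\varepsilon'=\varepsilon/(4H^2)$. Form $V_{k+1}$ from (1), round it with error at most $H\varepsilon'$, and clip it to $[0,H]$.

Except with probability at most $nK(\varepsilon'/n)^{10}\le1/n$, every update satisfies $\|V_{k+1}-\mathcal TV_k\|_\infty\le2H\varepsilon'$. By contraction,

$$
\|V_K-V^*\|_\infty\le\gamma^KH+2H^2\varepsilon'\le\varepsilon.
$$

The $nK$ batches take the stated time. ∎

## D Auxiliary proofs and technical results

### D.1 Proof of Lemma 2

Let $\epsilon_0=t^{-10}$. Since $\lambda\le t$ and $t$ is large, we have $\theta\eta/8\ge t^{-4}$. We make four approximations to $G$.

First, estimate each $Z_{a\rho}(u)$ from $t^{O(1)}$ uniform columns. By Hoeffding's inequality, all estimates are within $\epsilon_0$ with probability at least $1-\xi/2$. They are always at least $1/t$, so substituting them changes $G$ by $O(t^3\epsilon_0)$.

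Second, replace each $\kappa_\rho$ on $[0,2]$ by a piecewise linear interpolant. Its nodes are the endpoints and the points where $\kappa_\rho$ crosses a multiple of $\epsilon_0$, rounded to multiples of $\xi^2$. The function $\kappa_\rho$ is convex, monotone and $1/\xi$-Lipschitz. The interpolant is therefore convex, has $O(1/\epsilon_0)$ pieces, and has error $O(\ep_0)$ for $\ep_0=\epsilon_0$. This again changes $G$ by $O(t^3\epsilon_0)$.

Third, replace the average over all pairs $(a,b)$ by an average over $nt^{O(1)}$ independent uniform pairs. After summing over scales, each term is bounded by $O(t^2)$ and is $O(t^2/\xi)$-Lipschitz in the supremum norm. The set $\mathcal K$ has a $\xi^2$-net of size $2^{O(n\lambda)}$. Hoeffding's inequality and a union bound over this net give uniform error $O(\epsilon_0)$ with probability at least $1-\xi/2$.

Finally, write each convex piecewise linear term as an affine function plus nonnegative multiples of terms $\max\{0,z_a-z_b-g\}$. Rounding the coefficients to multiples of $\xi^2$ adds error $nt^{O(1)}\xi^2\le\epsilon_0$. The total error is below $t^{-4}$. ∎

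### D.2 Selected entries of thin matrix products

**Lemma 6** (after Alman and Vassilevska Williams, 2026). *There is an absolute constant $c_0$ with the following property. Let $D=4^m$ with $m\ge1$, let $X\in\{0,1\}^{N_1\times D}$ and $Y\in\{0,1\}^{D\times N_2}$, and let $W$ be a set of positions. The entries of $XY$ in $W$ can be computed in time*

$$
\widetilde O\big(D^{1/20}|W|+N_1N_2/D+(N_1+N_2)D^{c_0}\big).
$$

*Proof.* **The identity.** Take *outer* variables $x_i,y_j$ for $i,j\le3$ and *inner* variables $u_{ij},v_{ij}$ for $i,j\le2$. Extend $u$ to a $3\times3$ array with zero third column and zero column sums. Extend $v$ to one with zero third row and zero row sums. Consider the ten products

$$
P_{ij}=(x_i+u_{ij})(y_j+v_{ij}),\qquad P_0=-\Big(\sum_ix_i\Big)\Big(\sum_jy_j\Big).
$$

Their sum is $P_*=\sum_{i,j\le2}u_{ij}v_{ij}$. Restricted to outer variables, $P_{ij}$ equals $x_iy_j$.

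Take the $L$-th tensor power, where $L=(1+9\cdot4^{128})m$. Its left and right inputs are arrays indexed by strings of $L$ variables. For a string $o$ over $\{0,*\}\cup\{1,2,3\}^2$, let $P_o=\bigotimes_kP_{o_k}$.

We use inputs supported on strings with exactly $m$ inner variables. For each set $T$ of $m$ positions, the strings that are inner on $T$ hold a $3^{L-m}\times D$ matrix on the left and a $D\times3^{L-m}$ matrix on the right.

Suppose that $o$ has stars exactly on $T$ and has no zeros. The stars force both input strings to be inner on $T$, and hence outer elsewhere. So $P_o$ is an entry of the product of the two matrices attached to $T$, and every entry arises in this way.

**Tiling.** Let $K=\binom Lm$. Split the rows of $X$ and the columns of $Y$ into bands of $\lfloor\sqrt K\rfloor$ blocks of size $3^{L-m}$, padding with zeros. A *tile* is a pair of bands, and has at least $K9^{L-m}/4$ entries. Assign distinct sets $T$ to the block products of a tile, in the same way for all tiles.

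Each input array then depends on only one band. For every band, precompute the $10^L$ linear forms that occur as factors of $P_o$ for star-free $o$. This takes $D^{O(1)}$ time per band. Afterwards, each star-free $P_o$ costs one multiplication.

**Evaluation.** Within a tile, evaluate each requested $P_o$ recursively, storing all intermediate values. A string containing a star is evaluated by summing over the ten replacements of its first star.

Say that a visited string has *order* $k$ if $m-k$ of its symbols are zeros or stars. Its zeros all precede its stars. So at most $(m+1)\binom mk9^k$ strings of order $k$ descend from one request. The number of visited strings of order $k$ in the whole tile is at most

$$
(m+1)\binom L{m-k}9^{L-m+k}\le(m+1)\,K9^{L-m}\,4^{-128k}.
$$

Use the first bound for $k\le m/128$, noting that

$$
\sum_{k\le m/128}\binom mk9^k\le(1152e)^{m/128}\le D^{1/20}.
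$$

Use the second bound for larger $k$, where it sums to $O(mK9^{L-m}/D)$. All integers involved have $O(m)$ bits. Summing over tiles proves the lemma, with the padding absorbed by the last term. ∎

### D.3 Proof of Proposition 1

Fix a scale $\rho$. In run $k$, let $u^k$ be the current point, $h_k$ the hub map, and $B_{kj}$ the set of columns not covered by hub $j$. Define the integers

$$
\hat s^k_{ab}=\lfloor C_{ab}/\rho\rfloor-\lfloor u^k_a/\rho\rfloor+\lfloor u^k_b/\rho\rfloor .
$$

They satisfy $-1<s_{ab}(u^k)/\rho-\hat s^k_{ab}<2$. Hence every pair with own scale $\rho$ has $\hat s^k_{ab}\in\{0,1,2\}$, and every pair with $\hat s^k_{ab}\in\{0,1,2\}$ is close.

Fix $i\in\{0,1,2\}$. Choose $\mathfrak p$ uniformly among the first $t\lambda$ primes, so that $\mathfrak p\le t^3$. Call $(k,a,b)$ a *candidate* if $b\in B_{k,h_k(a)}$ and $\hat s^k_{ab}\equiv i\pmod{\mathfrak p}$.

A candidate with $\hat s^k_{ab}=i$ is exposed. Any triple with $\hat s^k_{ab}\ne i$ is a candidate with probability $O(1/t)$, because $\hat s^k_{ab}-i$ has $O(\lambda)$ prime divisors. By Lemma 4, the expected number of candidates is $O(\lambda n^3/t)$. It suffices to list the candidates and check each one directly.

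For an interval $J\subseteq B$ of at most $t$ columns, define two matrices, in which $v$ and $v'$ range over residues modulo $\mathfrak p$:

$$
X_J[a,(b,v)]=\mathbb I\{\lfloor C_{ab}/\rho\rfloor\equiv v\},\qquad
Y_J[(b,v),(k,j,v')]=\mathbb I\{b\in B_{kj},\ v+\lfloor u_b^k/\rho\rfloor\equiv v'\}.
$$

The entry of $X_JY_J$ in row $a$ and column $(k,h_k(a),i+\lfloor u_a^k/\rho\rfloor)$ counts the candidates $(k,a,b)$ with $b\in J$.

Pad the inner dimension to $D=t^5$, and apply Lemma 6 with $N_1=n$ and $N_2\le nt^4$. If $c_1\ge5c_0+5$, any $w$ of these counts can be computed in time $\widetilde O(t^{1/4}w+n^2/t)$.

Partition $B$ into intervals of length at most $t$, and compute all $O(n^3/t)$ counts. Then repeatedly halve the intervals, requesting a count for $(k,a,J)$ only if the count for its parent interval was positive. Each later level has at most two requests per candidate, and the last level lists the candidates. There are $O(n)$ intervals in total, so the expected time is $n^3t^{-3/4}\lambda^{O(1)}$. Repeating this for all $i$ and $\rho$ completes the proof. ∎

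### D.4 Proof of Proposition 2

**From the two problems to shortest paths.** Consider a directed acyclic graph with $N$ vertices, a source and a sink. Each arc $v\to v'$ has a nonnegative integer length that depends on two bits $\alpha(v)$ and $\alpha'(v')$. We are given bit assignments $\alpha_1,\dots,\alpha_n$ and $\alpha'_1,\dots,\alpha'_n$. Let $d_{ij}$ be the source–sink distance under $(\alpha_i,\alpha'_j)$. We show that both problems reduce to computing all $d_{ij}$.

For 4-clique, we may assume four parts of size $n$ and nonnegative weights $\mathrm{wt}$ with $\ell=O(\log n)$ bits. Let $i$ and $j$ range over the first two parts. For each vertex $k$ of the other two parts, create a path $(k,0)\to\dots\to(k,\ell)$ in which the arc leaving $(k,m)$ has length $2^m(\alpha+\alpha')$. Let $\alpha_i(k,m)$ be bit $m$ of $\mathrm{wt}(i,k)$, and let $\alpha'_j(k,m+1)$ be bit $m$ of $\mathrm{wt}(j,k)$.

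For $k$ in the third part and $k'$ in the fourth, add the arc $(k,\ell)\to(k',0)$ with length $\mathrm{wt}(k,k')$. Also add zero-length arcs from the source to $(k,0)$ and from $(k',\ell)$ to the sink. The minimum clique weight is then $\min_{i,j}\,(\mathrm{wt}(i,j)+d_{ij})$.

For 3-Orthogonal-Vectors, create one path with $d$ arcs for each vector $g$ of the third set, and attach it to the source and the sink by zero-length arcs. Its $m$-th arc has length $g_m\alpha\alpha'$, where the two bits are the $m$-th coordinates of vectors $i$ and $j$. A solution exists exactly when some $d_{ij}$ is zero.

**From shortest paths to transport.** Create rows $(v,\alpha)$ for all $v$ other than the sink, and columns $(v',\alpha')$ for all $v'$ other than the source. Let $\Lambda$ be a polynomially bounded integer exceeding all path lengths. The cost is 0 if $v=v'$, is the arc length divided by $\Lambda$ if $v\to v'$ is an arc, and is 1 otherwise.

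Let $p_i$ be uniform on the rows $(v,\alpha_i(v))$, and let $q_j$ be uniform on the columns $(v',\alpha'_j(v'))$. By acyclicity, a perfect matching of total cost below 1 consists of a source–sink path together with pairs having $v=v'$. Every such path gives a matching. Birkhoff's theorem therefore yields

$$
\mathrm{OT}_C(p_i,q_j)=\frac{d_{ij}}{\Lambda(N-1)}.
$$

**From transport to labeled chains.** Number the rows $1,\dots,N'$. Give both chains absorbing states with labels $k/(2N')$ for $0\le k<2N'$, and give every other state the label 0. By (1), the distance between two absorbing states is the absolute difference of their labels.

For $g\in[0,1]^{N'}$, let $\mu_g$ put mass $(1-g_a)/N'$ on label $(2a-2)/(2N')$ and mass $g_a/N'$ on label $(2a-1)/(2N')$. Comparing cumulative distribution functions shows that the transport cost between $\mu_g$ and $\mu_{g'}$ is $\|g-g'\|_1/(2N'^2)$.

For each row $a$, add to the first chain a state $x_a$ with transition law $\mu_{e_a}$, where $e_a$ is the $a$-th basis vector. For each column $b$, add to the second chain a state $y_b$ with transition law $\mu_{g^b}$, where $g^b_a=1-C_{ab}$. Then

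$$
V^*(x_a,y_b)=\frac{\gamma}{2N'^2}\big(2C_{ab}+\|g^b\|_1-1\big).
$$

Finally, add states $\tilde x_i$ and $\tilde y_j$ that move to these states according to $p_i$ and $q_j$. They satisfy

$$
V^*(\tilde x_i,\tilde y_j)=\frac{\gamma^2}{2N'^2}\Big(2\,\mathrm{OT}_C(p_i,q_j)+\sum_bq_j(b)\|g^b\|_1-1\Big).
$$

Inverse-polynomial accuracy thus determines every integer $d_{ij}$. The chains have $O(N)$ states and are built in time $\widetilde O(N^2)$. Here $N=O(n\log n)$ for 4-clique and $N=O(nd)$ for 3-Orthogonal-Vectors. ∎
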